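\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\sc Gaussian approximation of the clustering U-statistic\\ over all partitions: a necessary and sufficient condition}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The homogeneity test of Valk and Cybis maximizes a standardized U-statistic $B_n$ over the $2^{n-1}-1$ partitions of $n$ observations into two groups. Its supporting theorem concerns a single partition, with $n$ fixed and the dimension $L$ increasing. We treat all partitions together and let $n$ grow. For any kernel whose standardized components have bounded moments of an order above four, we give a necessary and sufficient condition for maxima of these statistics to agree, to first order, with those of their Gaussian counterparts. The coordinates may be arbitrarily dependent. For weakly dependent coordinates the condition holds whenever $n=o(L)$, and for normal data with identity covariance and the squared Euclidean distance this range is exact. Under the condition, the test statistic divided by $\sqrt n$ converges to $\sqrt2P_*\approx1.079$, where $P_*$ is the Parisi constant, whereas the calibration in current use predicts $1.177$. As a consequence we bound the type I error of the test uniformly over $4\le n\le cL$.

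\section{Introduction}

A clustering algorithm returns the best of exponentially many partitions, and the best partition of pure noise can look convincing. To decide whether it is significant we need to know how large the optimized criterion is in a homogeneous sample. This is a question about the joint behavior of all partitions, which a limit theorem for one of them does not answer. We answer it here, to first order, for the U-statistic criterion used with high dimension low sample size data.

There are several ways to assess significance in clustering. Liu et al.\ (2008) and Kimes et al.\ (2017) simulate from a fitted normal distribution, and \L uksza et al.\ (2010) compute the null maximum of a cluster score by the replica method. The nonparametric approach of Cybis et al.\ (2018) maximizes the statistic $B_n$ of Pinheiro et al.\ (2009), which contrasts distances between and within groups. Valk and Cybis (2018) extend $B_n$ to groups of size one, and their main result (Theorem 2) asserts asymptotic normality for one such partition as $L\to\infty$. Bello et al.\ (2021) give the analogue for three groups. These clustering papers calibrate the maximum as if different partitions gave independent statistics, and check the type I error by simulation.

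General Gaussian approximations do not cover the range $n=o(L)$. For independent coordinates, the bound of Chernozhukov et al.\ (2022) applied to $2^{n-1}$ statistics needs $L\gg n^5$. The total variation approximation of Gram matrices by Bubeck and Ganguly (2018) needs $L\gg n^3$ and i.i.d.\ log-concave entries. The bound of Imai (2025) for vectors of weighted U-statistics does not vanish when their number is exponential in $n$. Where they apply, these results approximate distribution functions, which is a finer conclusion than ours.

The closest results for the maximum come from spin glass theory. The Sherrington--Kirkpatrick (SK) ground state energy is universal for independent couplings (Chatterjee, 2005; Carmona and Hu, 2006), and it governs extremal cuts of random graphs (Dembo et al., 2017). Inner products of vectors with i.i.d.\ Gaussian or Bernoulli entries give the Hopfield model, whose free energy for $L$ proportional to $n$ has recently been found (Camilli et al., 2026; Ali et al., 2026). Fan et al.\ (2026) treat orthogonally invariant and some deterministic couplings in a replica symmetric regime. Our couplings come from an arbitrary kernel evaluated on an i.i.d.\ sample, with no independent coordinates and no invariance, and we characterize when they can be replaced by independent normal variables.

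Section 2.1 recalls the test. Section 2.2 gives a corrected version of the theorem of Valk and Cybis that is uniform in $n$, followed by the characterization, Theorem~\ref{main}, which is our main result. Section 2.3 finds the limit of the maximum and bounds the type I error. Section 3 presents three applications. The proofs are in the supplementary material at the end.

\section{Methods}

\subsection{The homogeneity test}

Throughout, $X_1,\dots,X_n$ are i.i.d.\ with law $F$ on $\R^L$, $n\ge4$, and $\phi$ is a symmetric square integrable kernel. Both $F$ and $\phi$ may change with $n$ and $L$. A partition is identified with one of its groups $A\subset[n]=\{1,\dots,n\}$, by default the smaller one. Put $k=|A|$ and $k'=n-k$. Let $U_A$, $U_{A^c}$ and $U_{A,A^c}$ be the averages of $\phi(X_i,X_j)$ over distinct pairs within $A$, within $A^c$ and across the groups. Then
\[
B_n(A)=\frac{kk'}{n(n-1)}\,(2U_{A,A^c}-U_A-U_{A^c})\quad(k,k'\ge2),\qquad
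B_n(A)=\frac1n\,(U_{A,A^c}-U_{A^c})\quad(k=1).
\]
Define
\[
Z_A=\frac{B_n(A)}{\sqrt{\var B_n(A)}},\qquad T_n=\max_AZ_A .
\]
The max test rejects homogeneity when $T_n>z_{n,\alpha}$, where $\Phi(z_{n,\alpha})^{n^*}=1-\alpha$, $n^*=2^{n-1}-1$ and $\Phi$ is the standard normal distribution function. Both $z_{n,\alpha}$ and its Gumbel approximation are $(1+o(1))\sqrt{2n\log2}$.

Write the Hoeffding decomposition as
\[
\phi(x,y)=\theta+\tau_1\{f(x)+f(y)\}-\tau_2h(x,y),
\]
where $\int f\,dF=0$, $\int h(x,y)\,dF(y)=0$ and $\|f\|_2=\|h\|_2=1$. We assume $\tau_2>0$, and we set $f=0$ if $\tau_1=0$. Then
\begin{equation}\label{lin}
Z_A=\sum_ia_i(A)f(X_i)+\sum_{j<i}w_{ij}(A)h(X_i,X_j),\qquad\sum a_i^2+\sum w_{ij}^2=1,
\end{equation}
with deterministic coefficients, and $a_i(A)=0$ unless $k=1$ and $\tau_1>0$. Let $G_A$ be the same expression with the $f(X_i)$ and $h(X_i,X_j)$ replaced by independent standard normal variables, independent of the data. Thus $(G_A)$ is the centered Gaussian vector with the covariance of $(Z_A)$.

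\subsection{Extension to all partitions}

Our only standing assumption is a moment bound:
\begin{equation}\tag{A}
\|f\|_q\le M\quad\text{and}\quad\|h\|_q\le M\qquad\text{for some fixed }q>4\text{ and }M<\infty .
\end{equation}
Write $h(S,T)=\int_{S\times T}h\,dF\,dF$. The approximation is governed by
\[
\delta=\sup_{0<F(S)<1}\frac{|h(S,S)|}{F(S)F(S^c)}
\qquad\text{and by the cut norm}\qquad
\cut K=\sup_{|a|,|b|\le1}\iint a(x)b(y)K(x,y)\,dF\,dF
\]
of $K=h^2-1$. If the population is split into $S$ and $S^c$, the population analogue of $B_n$ is $\tau_2h(S,S)/\{F(S)F(S^c)\}$. Hence $\delta$ measures the strongest split of $F$ itself. It is at most the norm of $h$ as an operator on $L^2(F)$. The quantity $\cut{h^2-1}$ measures how much the variance of the kernel differs between parts of the population.

We begin with the additive kernels of Valk and Cybis (2018). Their covariance conditions do not by themselves imply normality (see Section 3.3), so we use the following conditions, with constants independent of $L$.

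\begin{itemize}
\item[(M)] The kernel is $\phi(x,y)=L^{-1}\sum_{l=1}^L\phi^*(x_l,y_l)$ with $\phi^*$ symmetric, and $\|\phi^*(X_{l1},X_{l2})\|_q$ is bounded for some $q>4$. The numbers $L\tau_1^2$ and $L\tau_2^2$ are bounded away from zero. The correlation between any square integrable functions of $(X_{l1})_{l\le m}$ and of $(X_{l1})_{l\ge m+j}$ is at most $\rho(j)$, where $\rho$ is nonincreasing and summable.
\end{itemize}

\begin{theorem}\label{mix}\rm
Assume (M). Then, as $L\to\infty$,
\[
\sup_{n\ge4}\ \max_A\ \sup_x|\P(Z_A\le x)-\Phi(x)|\to0 .
\]
Moreover, (A) holds, $\delta=O(L^{-1/2})$ and $\cut{h^2-1}\to0$.
\end{theorem}

Proof: See Section S1.

\medskip
Theorem~\ref{mix} uses classical arguments and still concerns one partition at a time. To compare the two families as a whole, we consider their maxima after adding offsets. A \emph{labeling} is a sequence of measurable maps $\xi=\xi_n$ from $\R^L$ to a fixed finite set. \emph{Offsets} are numbers $t_A\in[-\infty,\infty)$, not all $-\infty$, given by arbitrary functions of $A$ and of the labels $\xi(X_1),\dots,\xi(X_n)$. Zero offsets give $T_n$. Other choices give penalized maxima, maxima over any prescribed collection of partitions, such as those with given group sizes, and searches guided by a categorical covariate.

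\begin{theorem}\label{main}\rm
Assume (A) and let $n\to\infty$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $n\delta^2\to0$ and $\cut{h^2-1}\to0$.
\item[(ii)] For every labeling and all offsets,
\[
\max_A(Z_A+t_A)-\max_A(G_A+t_A)=o_P(\sqrt n).
\]
\end{itemize}
In particular, (ii) holds under (M) whenever $n=o(L)$.
\end{theorem}

Proof: See Sections S2--S5.

\medskip
The scale $\sqrt n$ is that of the maximum itself. All group sizes are included, down to $k=1$, and the equivalence does not require the kernel to be additive.

\subsection{The limit of the maximum}

For independent standard normal $g_{ij}$, the Parisi constant is
\[
P_*=\lim_{n\to\infty}n^{-3/2}\,\E\max_{\sigma\in\{\pm1\}^n}\sum_{j<i}g_{ij}\sigma_i\sigma_j\approx0.7632 .
\]

\begin{theorem}\label{limit}\rm
Assume (A) and let $n\to\infty$.
\begin{itemize}
\item[(a)] If (i) holds, then $T_n/\sqrt n\to\sqrt2P_*$ in probability. Moreover, $\sqrt2P_*\le2/\sqrt\pi<\sqrt{2\log2}$.
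\item[(b)] If $n\delta^2\to\infty$ and $h(S,S)\ge0$ for all $S$, then $T_n/\sqrt n\to\infty$ in probability.
\end{itemize}
\end{theorem}

Proof: See Section S6 for (a) and Section S5 for (b).

\medskip
The sign condition in (b) holds for every kernel of negative type, including the Euclidean distance and its square. By (a), a critical value $t\sqrt n$ gives a type I error tending to zero if $t>\sqrt2P_*$, and to one if $t<\sqrt2P_*$. Under (i), the critical values derived from independence, with or without the Gumbel correction, are therefore asymptotically about $9\%$ too large. This margin yields a guarantee for the max test that is uniform in the sample size.

\begin{corollary}\label{size}\rm
Assume (M) and fix $\alpha\in(0,1)$. There is $c>0$, depending only on $\alpha$ and the constants in (M), such that
\[
\limsup_{L\to\infty}\ \sup_{4\le n\le cL}\P(T_n>z_{n,\alpha})\le-\log(1-\alpha).
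\]
\end{corollary}

\begin{proof}
There are $c>0$ and $n_0$ such that the probability is at most $\alpha$ whenever $n_0\le n\le cL$. Otherwise it would exceed $\alpha$ along a sequence with $n\to\infty$ and $n/L\to0$, contrary to Theorems~\ref{mix} and~\ref{limit}(a). For each $n<n_0$, Theorem~\ref{mix} and the union bound give an upper limit of at most $n^*\{1-(1-\alpha)^{1/n^*}\}\le-\log(1-\alpha)$.
\end{proof}

For $\alpha=0.05$ the bound is $0.0513$. It also covers heuristic searches, whose value is at most $T_n$. Theorem~\ref{limit} is unchanged if the variances are replaced by estimates whose ratios to the true values tend to one uniformly. We do not analyze the robust resampling estimator of Valk and Cybis (2018), and we do not determine the fluctuations of $T_n$ or the best value of $c$.

\section{Applications}

\subsection{Normal data with arbitrary covariance}

Let $F=N(\mu,\Sigma)$ and $\phi(x,y)=\|x-y\|^2$. Then $h(x,y)=\langle x-\mu,y-\mu\rangle/\sqrt{\operatorname{tr}\Sigma^2}$, and (A) holds because $f$ and $h$ are quadratic polynomials in normal variables. Put $\lambda=\|\Sigma\|_{\rm op}/\sqrt{\operatorname{tr}\Sigma^2}$. The operator norm of $h$ is $\lambda$, and splitting at $\mu$ along a leading eigenvector gives $\delta\ge2\lambda/\pi$. If $\lambda\to0$, then Lyapunov's theorem in the eigenbasis shows that the $h(X_i,X_j)$, $j<i\le4$, converge to independent standard normals. As shown at the end of Section S1, this implies $\cut{h^2-1}\to0$. Hence
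\[
\text{(ii) holds if and only if }\ n=o\big(\operatorname{tr}\Sigma^2/\|\Sigma\|_{\rm op}^2\big).
\]

The linear range in Corollary~\ref{size} has the best possible order. Take $F=N(0,I_L)$, $n\ge7L$ and $A=\{i:X_{1i}>0\}$. By \eqref{bulk} below and the law of large numbers, the first coordinate contributes $(\sqrt2/\pi+o_P(1))\,n/\sqrt L$ to $Z_A$. Given $A$, the other coordinates contribute a centered term of variance at most one. Since $\sqrt{14}/\pi>\sqrt{2\log2}$, the type I error tends to one as $n\to\infty$. The dependence on $n/L$ agrees qualitatively with Table 1 of Valk and Cybis (2018), where the error at $n=100$ rises from $0.09$ to $0.70$ as $L$ falls from $2000$ to $500$.

\subsection{A kernel with no averaging over coordinates}

Let $F$ be uniform on the integers modulo a prime $p\equiv1\pmod4$, and let $-\phi(x,y)$ be the Legendre symbol of $x-y$. Then $f=0$, $h$ is bounded and $\|h^2-1\|_1=2/p$. By the Gauss sum formula, the operator norm of $h$ is $(p-1)^{-1/2}$. Hence (ii) holds and $T_n/\sqrt n\to\sqrt2P_*$ whenever $n\to\infty$ and $n=o(p)$. Here the kernel takes only three values and the whole sample contains only $n\log_2p$ random bits.

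\subsection{Pairwise independent coordinates}

A standard construction of pairwise independent variables shows why (M) asks for more than covariance bounds. Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $\mathbb F_3^d$, and let $X_{li}$ indicate that $\zeta_i$ lies in the $l$th of the $L=(3^d-1)/2$ linear hyperplanes. The coordinates are pairwise independent Bernoulli$(1/3)$ variables. For $\phi^*(x,y)=(x-y)^2-4/9$ we have $\tau_1>0$, and all the cross moments in Theorem 2 of Valk and Cybis (2018) vanish, so its hypotheses hold. However, $\phi(X_i,X_j)$ takes the same value for all linearly independent pairs $\zeta_i,\zeta_j$. For fixed $n$, every $B_n(A)$ is therefore zero with probability tending to one, and is not asymptotically normal.

\section*{Supplementary material}

Constants $C$ may depend on those in (A) or (M). Other dependence is shown by a subscript. We use the Burkholder--Marcinkiewicz--Zygmund inequality for martingale differences,
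\begin{equation}\label{mz}
\Big\|\sum_iY_i\Big\|_q^2\le C_q\sum_i\|Y_i\|_q^2\qquad(q\ge2).
\end{equation}

\subsection*{S1\quad Proof of Theorem~\ref{mix}}

Decomposing each coordinate gives $f=\sum_lf_l(x_l)$ and $h=\sum_lh_l(x_l,y_l)$, where $f_l$ is centered, $h_l$ is degenerate and $\|f_l\|_q+\|h_l\|_q\le CL^{-1/2}$. Any linear form \eqref{lin} with a unit vector of coefficients is thus a sum $\sum_lY_l$ of variance one, where $Y_l$ is a centered function of $(X_{l1},\dots,X_{ln})$. Applying \eqref{mz} in $i$, and then in $j$ given $X_i$, shows that $\|Y_l\|_q\le CL^{-1/2}$, uniformly in $n$ and in the coefficients.

The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Cs\'aki and Fischer, 1963). Hence $(Y_l)$ has mixing coefficients at most $\rho(j)=O(1/j)$. For centered $\rho$-mixing sequences with $\sum_i\rho(2^i)^{2/q}<\infty$, a sum of $b$ consecutive terms has $L^q$ norm at most $C\sqrt b\max_l\|Y_l\|_q$ (Shao, 1995, Theorem 1.1).

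Divide the coordinates into $O(L^{1/4})$ blocks of length at most $\lceil L^{3/4}\rceil$, separated by gaps of length $a=\lceil L^{1/2}\rceil$. The sum over the gaps has variance $O(L^{-1/4})$. The covariances between blocks total $O(\sum_{j\ge a}\rho(j))$. The joint characteristic function of the blocks factorizes with error $O(L^{1/4}\rho(a))$, and their Lyapunov sum is $O(L^{1/4-q/8})$. All four bounds tend to zero, so the linear form is asymptotically standard normal, uniformly in $n$ and in the coefficients. Shao's inequality with $b=L$ gives (A).

Next, let $u=\one_S-F(S)$ and $u_l=\E[u(X_1)\mid X_{l1}]$. By the summability of $\rho$,
\[
\sum_l\|u_l\|_2^2=\Big\langle u,\sum_lu_l\Big\rangle\le C\|u\|_2\Big(\sum_l\|u_l\|_2^2\Big)^{1/2}.
\]
Therefore $|h(S,S)|\le\sum_l\|h_l\|_2\|u_l\|_2^2\le CL^{-1/2}F(S)F(S^c)$, which bounds $\delta$.

Finally, by the Cram\'er--Wold device the $h(X_i,X_j)$, $j<i\le4$, converge to independent standard normals. Put $K=\min(h^2,R)-\E\min(g^2,R)$ with $g$ standard normal. The cut norm is at most the operator norm, so
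\[
\cut K^4\le\E\,K(X_1,X_2)K(X_2,X_3)K(X_3,X_4)K(X_4,X_1)\to0 .
\]
Since $\|h^2-1-K\|_1\le C/R$ by (A) and $R$ is arbitrary, $\cut{h^2-1}\to0$. \qed

\subsection*{S2\quad A sampling inequality}

For probability measures $\nu,\mu$ and $p,r\in(0,1]$, let
\[
N_{p,r}(\nu,\mu)=\sup\Big\{\iint a(x)b(y)h(x,y)\,d\nu(x)\,d\mu(y):\ |a|,|b|\le1,\ \int|a|\,d\nu\le p,\ \int|b|\,d\mu\le r\Big\}.
\]
With $h[S]=h(S,S)$ we have $2h(S,T)=h[S\cup T]+h[S\cap T]-h[S\setminus T]-h[T\setminus S]$. Hence $|h(S,T)|\le\delta\{F(S)+F(T)\}$. Integrating over the level sets of the positive and negative parts of $a$ and $b$ gives
\begin{equation}\label{pop}
N_{p,r}(F,F)\le2\delta(p+r),\qquad\cut h\le4\delta .
\end{equation}

Sampling inequalities for the cut norm go back to Alon et al.\ (2003) and Rudelson and Vershynin (2007); see Fekete and Kunszenti-Kov\'acs (2022) for unbounded kernels. We need a version that improves on small sets. Its proof uses Maurey's empirical method (Pisier, 1981).

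\begin{lemma}\label{samp}\rm
Let $q>2$, let $F_m$ be the empirical measure of an i.i.d.\ sample $Y=(Y_1,\dots,Y_m)$ from $F$, and put $\ell_p=\log(2/p)$. Then
\[
\E\big[N_{p,r}(\nu,F_m)-30N_{p,r}(\nu,F)\big]_+\le C_q\|h\|_{L^q(\nu\otimes F)}\,p^{1-1/q}\,r^{1/2-1/q}\sqrt{\ell_p/m}.
\]
\end{lemma}

\begin{proof}
Let $u^*_\mu(t)=\inf\{z\ge0:\mu(|u|>z)\le t\}$ be the decreasing rearrangement of $u$. Recall that $(u+v)_\mu^*(s+t)\le u_\mu^*(s)+v_\mu^*(t)$, that $u^*_\mu(t)\le t^{-1/q}\|u\|_{L^q(\mu)}$, and that the supremum of $\int bu\,d\mu$ over the admissible $b$ is $\int_0^ru_\mu^*(t)\,dt$.

Choose $a$, depending on $Y$, that nearly attains $N_{p,r}(\nu,F_m)$. The choice can be made measurably from a countable dense set. Put $u(y)=p^{-1}\int a(x)h(x,y)\,d\nu(x)$ and $D=p^{-1/q}\|h\|_{L^q(\nu\otimes F)}$. It suffices to prove that, for $0<t\le1$,
\begin{equation}\label{quant}
\E\big[u^*_{F_m}(t)-u^*_F(t/30)\big]_+\le C_qD\,t^{-1/q}\sqrt{\ell_p/(mt)},
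\end{equation}
since we can then integrate over $(0,r)$ and multiply by $p$.

Take a probability density $\bar a$ with respect to $\nu$ such that $|a|/p\le\bar a\le1/p$. Jensen's inequality gives $\E\|u\|_{L^q(F_m)}^q\le D^q$. This proves \eqref{quant} when $s=\lfloor mt/(4\ell_p)\rfloor$ is zero.

Suppose $s\ge1$. Given $Y$, draw $s$ independent pairs $(x_i,e_i)$, where $x_i$ has law $\bar a\,d\nu$ and $e_i=\pm1$ has conditional mean $a(x_i)/\{p\bar a(x_i)\}$. The function $\tilde u=s^{-1}\sum_ie_ih(x_i,\cdot)$ has conditional mean $u$. Applying \eqref{mz} at each $y$ and integrating gives
\begin{equation}\label{maurey}
\E\|\tilde u-u\|^q_{L^q(\mu)}\le C_qs^{-q/2}D^q\qquad\text{for }\mu=F\text{ and for }\mu=F_m .
\end{equation}
Let $\mathcal E$ be the event that $\tilde u^*_{F_m}(t/2)>\tilde u^*_F(t/15)$. If the pairs were independent of $Y$, then $\mathcal E$ would require a binomial variable of mean at most $mt/15$ to exceed $mt/2$. This has probability at most $(2e/15)^{mt/2}\le e^{-mt/2}$. With respect to independent draws from $\nu$ with fair signs, the actual conditional law of the pairs has density at most $(2/p)^s\le e^{mt/4}$. Thus $\P(\mathcal E)\le e^{-mt/4}$.

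By H\"older's inequality, $\mathcal E$ contributes at most $Dt^{-1/q}e^{-mt/8}$ to the left side of \eqref{quant}. Outside $\mathcal E$,
\[
u^*_{F_m}(t)\le u^*_F(t/30)+(30/t)^{1/q}\|\tilde u-u\|_{L^q(F)}+(2/t)^{1/q}\|\tilde u-u\|_{L^q(F_m)},
\]
and \eqref{maurey} completes the proof.
\end{proof}

Let $F_m'$ be an independent copy of $F_m$. Apply the lemma first with $\nu=F'_m$, and then in the other variable with $\nu=F$. Together with \eqref{pop}, this gives
\begin{equation}\label{two}
\E\big[N_{p,r}(F_m',F_m)-1800\,\delta(p+r)\big]_+\le Cm^{-1/2}(pr)^{1/2-1/q}\big(\sqrt{p\ell_p}+\sqrt{r\ell_r}\big).
\end{equation}
This holds for the exponent $q$ in (A), and also for $q=4$.

\subsection*{S3\quad Small groups and large rows}

Let $W$ be the symmetric matrix with entries $h(X_i,X_j)$ and zero diagonal, and let $W'$ be its Gaussian counterpart in the definition of $G_A$. Write $W(A,B)=\one_A^\top W\one_B$. For $k,k'\ge2$, the coefficient $w_{ij}(A)$ is $\omega^{-1}$ times $k'/(k-1)$ within $A$, $k/(k'-1)$ within $A^c$ and $-1$ across the groups, where
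\[
\omega^2=\frac{kk'(n-1)(n-2)}{2(k-1)(k'-1)}\asymp n^2 .
\]
Collecting terms,
\begin{equation}\label{exact}
Z_A=\frac{\omega}{kk'}W(A,A)-\frac{n-1}{(k'-1)\omega}W(A,[n])+\frac{k}{2(k'-1)\omega}W([n],[n]).
\end{equation}
Let $v(A)\in\R^n$ have entries $\sqrt{k'/k}$ on $A$ and $-\sqrt{k/k'}$ on $A^c$, so that $\sum v_i=0$ and $\sum v_i^2=n$. If $k,k'\ge\eta n$, then $|v_i|\le\eta^{-1/2}$ and $w_{ij}=\sqrt2\,v_iv_j/n+O_\eta(n^{-2})$. Uniformly over these partitions,
\begin{equation}\label{bulk}
Z_A=\sqrt{2/n}\;H(v(A))+O_P(1),\qquad H(v)=n^{-1/2}\sum_{j<i}W_{ij}v_iv_j .
\end{equation}
The same formulas hold for $G_A$, with $W'$ and the corresponding $H'$.

\begin{lemma}\label{small}\rm
Assume (A) and put $\kappa=1/4-1/q>0$. For $0<\eta\le1/2$,
\[
\E\max_{|A|\le\eta n}|Z_A|\le C\big(n\delta+\eta^\kappa\sqrt n+n^{1/q}\big).
\]
For $0<r\le1$, the quantity $D_r=\max_{|I|\le rn}\max_{v\in[-1,1]^n}\sum_{i\in I}\big|\sum_{j<i}W_{ij}v_j\big|$ satisfies
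\[
\E D_r\le C\big(n^2\delta+r^{1/4}n^{3/2}\big).
\]
Both bounds hold for the Gaussian counterparts with $\delta$ replaced by $0$.
\end{lemma}

\begin{proof}
For a singleton, $\var(nB_n)=n\tau_1^2/(n-1)+n\tau_2^2/\{(n-1)(n-2)\}$. Applying \eqref{mz} to each row average gives $\|nB_n\|_q\le C(\tau_1+\tau_2/\sqrt n)$. Thus $\|Z_{\{i\}}\|_q\le C$, and the singletons contribute at most $Cn^{1/q}$.

For $2\le k\le\eta n$ use \eqref{exact}. Since $\E\|W\one\|_2^2\le n^2$ and $\E W([n],[n])^2\le2n^2$, its last two terms contribute at most $C(\sqrt{\eta n}+1)$. Its first term is at most $C|W(A,A)|/k$ in absolute value. Put $m=\lfloor n/2\rfloor$ and choose $p\in\{1,1/2,1/4,\dots\}$ with $pm/2<k\le pm$, so that $p\le5\eta$. Averaging over disjoint $I,J\subset[n]$ of size $m$, with empirical measures $F_I,F_J$, we get
\[
|W(A,A)|=\frac{n(n-1)}{m^2}\,\big|\operatorname{avg}W(A\cap I,A\cap J)\big|\le n^2\operatorname{avg}N_{p,p}(F_I,F_J)\le n^2(3600\,\delta p+R_p).
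\]
Here $R_p\ge0$ does not depend on $A$, and $\E R_p\le Cn^{-1/2}p^{1+2\kappa}\sqrt{\ell_p}$ by \eqref{two}. Hence the maximum of $|W(A,A)|/k$ is at most $Cn\delta+Cn\sum_pR_p/p$. Summing over dyadic $p\le5\eta$ gives the first bound.

For the second bound we may add observations until $n$ is a power of two. The triangle $\{j<i\}$ is then the disjoint union, over $m=1,2,4,\dots,n/2$, of $n/(2m)$ squares $I\times J$ with $I,J$ disjoint and of size $m$. One square contributes at most $m^2N_{1,r'}(F_J,F_I)$ to $D_r$, where $r'=\min(1,rn/m)$. By \eqref{two} with $q=4$, this has mean at most $C\{m^2\delta+m^{5/4}(rn)^{1/4}\}$. Summing over the squares proves the claim.

In the Gaussian case, the usual bound on the maximum of finitely many normal variables gives $C\sqrt{n\eta\log(e/\eta)}+C$ and $C\sqrt r\,n^{3/2}$, respectively.
\end{proof}

\subsection*{S4\quad Proof of Theorem~\ref{main}: sufficiency}

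The main step shows that a new observation has normal projections in exponentially many directions at once. A direct union bound is obstructed by the occasional large terms. We therefore omit the terms that would spoil a Taylor expansion, and restore them afterwards with Lemma~\ref{samp}.

\begin{lemma}\label{clt}\rm
Assume (A) and (i), and fix $D\ge1$. Let $\mathcal C_n\subset[-D,D]^n$ be deterministic with $|\mathcal C_n|\le e^{Dn}$, and let $b=b_n$ be a deterministic function with $|b|\le1$. Then
\[
\E\max_{c\in\mathcal C_n}\bigg|\int b(x)\Big\{\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_jc_jh(x,X_j)\Big)-\exp\Big(-\frac1{2n}\sum_jc_j^2\Big)\Big\}\,dF(x)\bigg|\to0 .
\]
\end{lemma}

\begin{proof}
Put $h_j=h(\cdot,X_j)$ and $\epsilon_n^2=\sqrt n\cut h+\cut{h^2-1}$, so that $\epsilon_n\to0$ by \eqref{pop}. Fix $c$ and define functions $u_0=b,u_1,\dots,u_n$ as follows. Call $j$ \emph{good} if
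\[
\sqrt n\,\Big|\int u_{j-1}h_j\,dF\Big|+\Big|\int u_{j-1}(h_j^2-1)\,dF\Big|\le\epsilon_n ,
\]
and \emph{bad} otherwise. Set $u_j=u_{j-1}\exp(\mathrm ic_jh_j/\sqrt n)$ if $j$ is good, and $u_j=u_{j-1}$ if $j$ is bad.

The function $u_{j-1}$ has modulus at most one and is determined by $X_1,\dots,X_{j-1}$. Given these, the left side above has mean at most $2\epsilon_n^2$, so $j$ is bad with conditional probability at most $2\epsilon_n$. For fixed $r\in(0,1)$, the probability that some $c\in\mathcal C_n$ has more than $rn$ bad indices is thus at most $e^{Dn}2^n(2\epsilon_n)^{rn}\to0$.

For good $j$, Taylor's formula gives
\[
\Big|\int u_j\,dF-e^{-c_j^2/(2n)}\int u_{j-1}\,dF\Big|\le C_D\Big(\frac{\epsilon_n}n+\frac{\|h_j\|_3^3}{n^{3/2}}+\frac1{n^2}\Big).
\]
The sum of the right sides over all $j$ does not depend on $c$, and its mean tends to zero. This proves the assertion with both sums restricted to the good indices.

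Restoring at most $rn$ bad indices changes the second exponential by at most $D^2r$. It changes the integral of the first by at most
\[
n^{-1/2}\Big\|\sum_{j\text{ bad}}c_jh_j\Big\|_{L^1(F)}\le D\sqrt n\,N_{1,r}(F,F_n).
\]
The right side does not depend on $c$. By Lemma~\ref{samp} with $q=4$ and \eqref{pop}, its mean is at most $C_D(\sqrt n\,\delta+r^{1/4})$. The maximum in the lemma is bounded by $2$, so letting $n\to\infty$ and then $r\to0$ finishes the proof.
\end{proof}

We now replace the observations one at a time. Lindeberg's method was applied to smoothed maxima by Chatterjee (2005), and the use of normal projections to replace whole vectors appears in Montanari and Saeed (2022). Lemma~\ref{clt} provides no exponential moments, so we must first truncate.

\medskip\noindent\emph{Step 1: truncation.}
Assume (i), and fix a labeling, offsets and $\varepsilon>0$. By Lemma~\ref{small}, we can choose $\eta$ so that $|Z_A|$ and $|G_A|$ are at most $\varepsilon\sqrt n$ for all $|A|\le\eta n$, with probability at least $1-\varepsilon-o(1)$. In this section only, redefine $v(A)=0$ for these partitions. Put
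\[
S_i(A)=n^{-1/2}v_i(A)\sum_{j<i}W_{ij}v_j(A),\qquad\text{so that}\qquad H(v(A))=\sum_iS_i(A),
\]
and define $S_i'(A)$ from $W'$ in the same way.

Let $\chi(x)=\max(-R,\min(x,R))$. We have $\sum_i|S_i(A)|\le D_1/(\eta\sqrt n)$. On the event $D_1\le\eta rRn^{3/2}$, every $A$ therefore has at most $rn$ indices with $|S_i(A)|>R$, and
\[
\max_A\sum_i|S_i(A)-\chi(S_i(A))|\le D_r/(\eta\sqrt n).
\]
By Lemma~\ref{small}, we can choose $r$ and then $R$ so that this error and its Gaussian counterpart are at most $\varepsilon n$, with probability at least $1-\varepsilon-o(1)$.

Set $\beta=1/\varepsilon$ and, for $0\le i\le n$,
\[
\Lambda_i=\frac1\beta\log\sum_A\exp\beta\Big\{\sum_{l\le i}\chi(S_l(A))+\sum_{l>i}\chi(S'_l(A))+\sqrt{n/2}\;t_A\Big\}.
\]
This differs from the maximum of the expression in braces by at most $\varepsilon n$. In view of \eqref{bulk}, and since $\varepsilon$ is arbitrary, it suffices to prove that $\Lambda_n-\Lambda_0=o_P(n)$ for fixed $\eta,R,\beta$.

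\medskip\noindent\emph{Step 2: one replacement.}
Let $\Lambda_i^\circ$ be $\Lambda_i$ with the term $l=i$ omitted. Put $\Delta_i=\Lambda_i-\Lambda_i^\circ$ and $\Delta'_i=\Lambda_{i-1}-\Lambda_i^\circ$. Then
\[
\Delta_i=\frac1\beta\log\sum_A\pi_Ae^{\beta\chi(S_i(A))},\qquad
\Delta_i'=\frac1\beta\log\sum_A\pi_Ae^{\beta\chi(S'_i(A))},
\]
where $\pi$ is the probability vector proportional to the summands in $\Lambda_i^\circ$. In particular $|\Delta_i|,|\Delta_i'|\le R$. Let $\mathcal F_i$ be generated by the $X_j$ with $j\ne i$ and the $W'_{lj}$ with $j<l$ and $l\ne i$. The variable $X_i$ enters $\Lambda_i^\circ$ and $\pi$ only through its label. On each event $\{\xi(X_i)=e\}$, they therefore coincide with $\mathcal F_i$-measurable quantities. We claim that, for every label $e$,
\begin{equation}\label{swap}
\max_i\E\Big|\E\big[\one\{\xi(X_i)=e\}(\Delta_i-\Delta_i')\mid\mathcal F_i\big]\Big|\to0 .
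\end{equation}

Approximate the logarithm uniformly on $[e^{-\beta R},e^{\beta R}]$ by a polynomial, and expand the powers. It is then enough to show that, for each $d\ge1$, each bounded continuous $\psi:\R^d\to\R$ and each sequence $i=i_n$,
\begin{equation}\label{tuple}
\E\max_{A_1,\dots,A_d}\Big|\int\psi\,d\mu_n-\int\psi\,d\mu_n'\Big|\to0 .
\end{equation}
Here $\mu_n$ and $\mu'_n$ are the conditional laws of $(S_i(A_s))_{s\le d}$ and $(S'_i(A_s))_{s\le d}$ given $\mathcal F_i$, restricted to $\{\xi(X_i)=e\}$. Both have mass $F(\xi=e)$.

Select a maximizing tuple in \eqref{tuple}. For fixed $\lambda\in\R^d$, apply Lemma~\ref{clt} with $b=\one\{\xi=e\}$ to the at most $2^{dn}$ bounded vectors
\[
c_j=\one\{j<i\}\sum_{s\le d}\lambda_sv_i(A_s)v_j(A_s).
\]
It shows that the Fourier transforms satisfy $\E|\hat\mu_n(\lambda)-\hat\mu_n'(\lambda)|\to0$. By dominated convergence, every subsequence has a further one along which, almost surely, $\hat\mu_n-\hat\mu_n'\to0$ at almost every $\lambda$. The $\mu'_n$ are multiples of centered normal laws with bounded covariances, so they are tight. L\'evy's continuity theorem, for which convergence almost everywhere and convergence of the masses suffice, now gives $\int\psi\,d(\mu_n-\mu_n')\to0$ almost surely along this subsequence. Bounded convergence proves \eqref{tuple}, and hence \eqref{swap}.

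\medskip\noindent\emph{Step 3: summation.}
Let $\bar\Lambda$ be the conditional mean of $\Lambda_0$ given the labels. As a function of $(W'_{ij})_{j<i}$, $\Lambda_0$ is $\sqrt n$-Lipschitz. The Gaussian Poincar\'e inequality gives $\E(\Lambda_0-\bar\Lambda)^2\le n$.

Put $\Theta(x)=x^2/(1+x^2)$ and expand it around $(\Lambda_i^\circ-\bar\Lambda)/n$. On each event $\{\xi(X_i)=e\}$, the derivative at this point coincides with a bounded $\mathcal F_i$-measurable variable. By \eqref{swap}, uniformly in $i$,
\[
\E\,\Theta\Big(\frac{\Lambda_i-\bar\Lambda}n\Big)-\E\,\Theta\Big(\frac{\Lambda_{i-1}-\bar\Lambda}n\Big)=o(1/n)+O(R^2/n^2).
\]
Summing over $i$ gives $\E\,\Theta((\Lambda_n-\bar\Lambda)/n)\to0$. Thus both $\Lambda_n$ and $\Lambda_0$ equal $\bar\Lambda+o_P(n)$, which proves (ii). \qed

\subsection*{S5\quad Proof of Theorem~\ref{main}: necessity}

\noindent\emph{The condition on $\delta$, and Theorem~\ref{limit}(b).}
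Suppose that $\sqrt n\,\delta$ is bounded away from zero along a subsequence. Since $h(S,S)=h(S^c,S^c)$, we can choose $S$ with $0<p=F(S)\le1/2$ and $|h(S,S)|\ge\delta p/4$. H\"older's inequality gives $|h(S,S)|\le Mp^{2-2/q}$, so $p^{1-2/q}\ge\delta/(4M)$. As $q>4$, it follows that $np\to\infty$.

Take $A=\{i:X_i\in S\}$. Then $|A|/(np)\to1$ in probability, and \eqref{exact} becomes
\[
\frac{\sqrt2(1-p)Z_A}{\sqrt n}=(1+o_P(1))V_1-2V_2+o_P(1),\qquad V_1=\frac{W(A,A)}{n^{3/2}p},\quad V_2=\frac{W(A,[n])}{n^{3/2}} .
\]
Here $\E V_2=0$, $\E V_2^2\le1$ and $\E V_1=(1-1/n)\sqrt n\,h(S,S)/p$. The kernel $K=h\one_{S\times S}$ satisfies $\|K\|_2^2\le M^2p^{2-4/q}$ and $\|\int K(\cdot,y)\,dF(y)\|_2^2\le p\|K\|_2^2$. The variance formula for U-statistics therefore gives
\[
\var V_1\le C(p+1/n)\,p^{-4/q}\le C .
\]
Under the hypotheses of Theorem~\ref{limit}(b), $\E V_1\to+\infty$, so $Z_A/\sqrt n\to\infty$ in probability. This proves that statement.

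Now assume (ii). Use the labeling $\one_S$ and offsets that allow only the partition $A$, or any fixed partition if $A$ is trivial. Since $G_A$ is standard normal, $Z_A=o_P(\sqrt n)$. Thus $V_1$ is tight and $V_1-2V_2\to0$ in probability. This variable has bounded variance, so its mean tends to zero. That contradicts the choice of $S$. Hence $n\delta^2\to0$.

\medskip\noindent\emph{The condition on $h^2$.}
Assume (ii), so that $n\delta^2\to0$. Fix sequences of sets $S,T$ and a number $0<\varepsilon<1/10$. Choose disjoint $I,J_1,J_2\subset[n]$ of sizes $\lfloor\varepsilon n\rfloor,\lfloor n/6\rfloor,\lfloor n/6\rfloor$, and put
\[
A_0=J_1\cup\{j\in J_2:X_j\in T\},\qquad p=\{1+F(T)\}/6,\qquad u=\one_{A_0}-p\one .
\]
Use the labeling $(\one_S,\one_T)$. Give offset zero to the partitions $A=A_0\cup B$ with $B\subset\{i\in I:X_i\in S\}$, and offset $-\infty$ to all others. Then $e=|A|/n-p$ satisfies $|e|\le\varepsilon+o_P(1)$ uniformly in $B$, and
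\[
(p+e)(1-p-e)\,v(A)^\top Wv(A)=2\,\one_B^\top Wu+\one_B^\top W\one_B-2e\,\one_B^\top W\one+(u-e\one)^\top W(u-e\one).
\]

We bound the last three terms. For $|a|\le1$, the function $\int h(\cdot,y)a(y)\,dF(y)$ has $L^1$ norm at most $4\delta$ and $L^4$ norm at most $M$, so its $L^2$ norm tends to zero uniformly in $a$. Each of $u^\top Wu$, $u^\top W\one$ and $\one^\top W\one$ therefore has mean $O(n^2\delta)$ and variance $o(n^3)$. Hence the last term is $o_P(n^{3/2})$. By Lemma~\ref{small} applied to the subsample $I$, the mean of $\max_B|\one_B^\top W\one_B|$ is at most $(C\varepsilon^{3/2}+o(1))n^{3/2}$. The sums $\sum_{i\in I}|(W\one)_i|$ and $\sum_{i\in I}|(Wu)_i|$ have means at most $C\varepsilon n^{3/2}$. It follows from \eqref{bulk} that
\begin{equation}\label{local}
\frac{\max_A(Z_A+t_A)}{\sqrt n}=\frac{\sqrt2\,V}{p(1-p)}+R_n+o_P(1),\qquad V=n^{-3/2}\sum_{i\in I}\one_S(X_i)\,[(Wu)_i]_+,
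\end{equation}
with $\E|R_n|\le C\varepsilon^{3/2}+o(1)$. The same holds for $G_A$, with $V'$ defined from $W'$.

Given $X_i=x$, with $i\in I$, the variable $(Wu)_i/\sqrt n$ is a sum of independent terms. Its mean and the sum of the third absolute moments of its terms tend to zero in $L^1(F)$. Up to an error tending to zero in $L^1(F)$, its variance is
\[
s(x)=\int\{a_0+b_0\one_T(y)\}\,h(x,y)^2\,dF(y),\qquad b_0=\frac{1-2p}6\ge\frac1{18},\quad a_0=p^2+b_0 .
\]
In the Gaussian case the corresponding variance is $s_0=a_0+b_0F(T)$. The central limit theorem gives
\[
\E V-\E V'=\frac{\varepsilon}{\sqrt{2\pi}}\int_S(\sqrt s-\sqrt{s_0})\,dF+o(1).
\]
Both $V$ and $V'$ are uniformly integrable, since each is at most a variable bounded in $L^2$ plus one that vanishes in $L^1$. Thus (ii) and \eqref{local} imply $\limsup|\E V-\E V'|\le C\varepsilon^{3/2}$.

Neither $s$ nor $s_0$ depends on $\varepsilon$, so $\int_S(\sqrt s-\sqrt{s_0})\,dF\to0$. Taking $S=\{s>s_0\}$ and its complement gives $\|\sqrt s-\sqrt{s_0}\|_1\to0$. Since $s$ is bounded in $L^2$, also $\|s-s_0\|_1\to0$. The choice $T=\emptyset$ shows that $\int(h^2-1)\,dF(y)\to0$ in $L^1(F)$. It then follows that $\int_T(h^2-1)\,dF(y)\to0$ in $L^1(F)$ for every sequence $T$. Hence $\cut{h^2-1}\to0$. \qed

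\subsection*{S6\quad Proof of Theorem~\ref{limit}(a)}

By Theorem~\ref{main} it is enough to find the limit of $\max_AG_A/\sqrt n$. Each group size gives a generalized SK model, which arises for unbalanced cuts in Jagannath and Sen (2017) and Chen et al.\ (2020). We must show that, after standardization, no group size does better than the balanced one.

\begin{lemma}\label{bal}\rm
For $1\le k\le n/2$, we have $\E\max_{|A|=k}H'(v(A))\le nP_*$.
\end{lemma}

\begin{proof}
Fix $\beta>0$ and a nondecreasing step function $\gamma:[0,1]\to[0,\beta]$. Let $\Psi^c$ solve the Parisi equation
\begin{equation}\label{pde}
\partial_t\Psi+\tfrac12\big(\Psi_{xx}+\gamma\Psi_x^2\big)=0,\qquad\Psi^c(1,x)=\beta^{-1}\log(2\cosh\beta cx).
\end{equation}
It is obtained by finitely many Cole--Hopf transforms. It is smooth in $(x,c)$, even in $x$, and has $\Psi^c_{xx}>0$. Its $x$-derivatives of positive order are bounded, and $\Psi^c_x\to\pm c$ as $x\to\pm\infty$.

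We use two published results. The first is the Parisi formula (Talagrand, 2006):
\begin{equation}\label{parisi}
\inf_\gamma\Big\{\Psi^1(0,0)-\frac12\int_0^1t\gamma(t)\,dt\Big\}=\lim_{n\to\infty}\frac1{\beta n}\E\log\sum_{\sigma\in\{\pm1\}^n}e^{\beta H'(\sigma)}\in\Big[P_*,\,P_*+\frac{\log2}\beta\Big].
\end{equation}
The second is Guerra's bound for spins with constant self-overlap (Guerra, 2003; Panchenko, 2005, Section 4). Let $d\ge0$ and $c=\sqrt{1+d^2}$. Let $\mathcal V$ be the set of $v\in\{c-d,-c-d\}^n$ with $\sum v_i=0$, on which $\sum v_i^2=n$. If $U$ solves the equation in \eqref{pde} with $U(1,x)=\Psi^c(1,x)-dx$, then for every Lagrange multiplier $\lambda\in\R$,
\begin{equation}\label{guerra}
\frac1n\,\E\max_{v\in\mathcal V}H'(v)\le U(0,\lambda)-\frac12\int_0^1t\gamma(t)\,dt .
\end{equation}
The cited bound is for the free energy of the process with covariance $\langle v,v'\rangle^2/(2n)$. That process is $H'$ plus independent centered diagonal terms, which can only increase the expected maximum. The vectors $-v(A)$ with $|A|=k$ form such a set $\mathcal V$, and $H'$ is even.

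Put $\Gamma(t)=\int_t^1\gamma$. Substitution shows that $U(t,x)=\Psi^c(t,x-d\,\Gamma(t))-dx+d^2\Gamma(t)/2$. Hence
\[
J(d):=\inf_\lambda U(0,\lambda)=\min_z\{\Psi^c(0,z)-dz\}-d^2\Gamma(0)/2,\qquad J(0)=\Psi^1(0,0).
\]
We will show that $J$ is nonincreasing. Then \eqref{guerra} and \eqref{parisi}, with $\beta\to\infty$, prove the lemma.

Fix $d>0$ and write $u=\Psi^c_x$. The minimizer $z>0$ satisfies $u(0,z)=d$, and
\begin{equation}\label{deriv}
J'(d)=d\,\Big\{\frac1c\,\partial_c\Psi^c(0,z)-\frac zd-\Gamma(0)\Big\}.
\end{equation}
Let $\mathcal L=\partial_t+\frac12\partial_{xx}+\gamma u\,\partial_x$. Differentiating \eqref{pde} gives
\[
\mathcal Lu=0,\qquad\mathcal L\,\partial_c\Psi^c=0,\qquad\mathcal Lu_{xx}+3\gamma u_xu_{xx}=0 .
\]
We have $u_{xx}(t,0)=0$, and $u_{xx}(1,x)\le0$ for $x\ge0$. The Feynman--Kac formula, stopped at zero, gives $u_{xx}(t,x)\le0$ for all $t$ and all $x\ge0$. Consequently $xu_x\le u$ for $x\ge0$. (This is a known inequality of Griffiths--Hurst--Sherman type. It amounts to concavity in the squared external field, which is also used by Ali et al., 2026.)

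Consider $Q(t,x)=x/u(t,x)$, which is positive, even and smooth in $x$, with value $1/u_x(t,0)$ at zero. It satisfies
\[
\mathcal LQ=\gamma+\frac{u_x(xu_x-u)}{u^3}\le\gamma .
\]
Let $(Y_t)$ be the diffusion with unit diffusion coefficient, drift $\gamma u$ and $Y_0=z$. Then $Q(t,Y_t)+\Gamma(t)$ is a nonnegative local supermartingale, and hence a supermartingale. Therefore
\[
\frac1c\,\partial_c\Psi^c(0,z)=\E\frac{Y_1\tanh(\beta cY_1)}c\le\E\frac{Y_1}{c\tanh(\beta cY_1)}=\E\,Q(1,Y_1)\le\frac zd+\Gamma(0).
\]
By \eqref{deriv}, $J'(d)\le0$.
\end{proof}

Each $H'(v(A))$ has variance at most $n/2$. Lemma~\ref{bal}, Gaussian concentration and a union bound over $k$ give $\max_AH'(v(A))\le nP_*+O_P(\sqrt{n\log n})$. Apply \eqref{bulk} to the partitions with $|A|\ge\eta n$ and Lemma~\ref{small} to the others. Since $\eta$ is arbitrary,
\[
\max_AG_A\le(\sqrt2P_*+o_P(1))\sqrt n .
\]

For the lower bound, let $\sigma$ maximize $H'$ on $\{\pm1\}^n$, with its global sign chosen at random. By concentration, $H'(\sigma)=nP_*+o_P(n)$. The law of $W'$ is unchanged when a row and the corresponding column change sign, so $\sigma$ is uniform on the cube. Thus $A=\{i:\sigma_i=1\}$ has $n/2+O_P(\sqrt n)$ elements, and $\|v(A)-\sigma\|_2=O_P(1)$. Since $\|W'\|_{\rm op}=O_P(\sqrt n)$, we get $H'(v(A))=H'(\sigma)+O_P(\sqrt n)$. Now \eqref{bulk} gives the matching lower bound.

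Finally, taking $\gamma=0$ and $\beta\to\infty$ in \eqref{parisi} gives $P_*\le\sqrt{2/\pi}$, and $4/\pi<2\log2$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ali, A., Boursier, J., Chen, H.-B., Ho, F.-H., Issa, V. and Mourrat, J.-C. (2026). Free energy of the Hopfield model. arXiv:2611.03306.
\item Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. System Sci.} 67.
\item Bello, D. Z., Valk, M. and Cybis, G. B. (2021). Clustering inference in multiple groups. arXiv:2106.09115.
\item Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}
\item Camilli, F., Contucci, P. and Mingione, E. (2026). The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.
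\item Carmona, P. and Hu, Y. (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Chen, A., Shi, J. and Trevisan, L. (2020). Cut sparsification of the clique beyond the Ramanujan bound. arXiv:2008.05648.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.
\item Cs\'aki, P. and Fischer, J. (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 8.
\item Cybis, G. B., Valk, M. and Lopes, S. R. C. (2018). Clustering and classification problems in genetics through U-statistics. \emph{J. Stat. Comput. Simul.} 88.
\item Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45.
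\item Fan, Z., Misiakiewicz, T., Wang, L. and Wen, G. G. (2026). Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.
\item Fekete, P. T. and Kunszenti-Kov\'acs, D. (2022). The cut norm and sampling lemmas for unbounded kernels. arXiv:2203.07581.
\item Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233.
\item Imai, S. (2025). Gaussian approximation for high-dimensional weighted and two-sample U-statistics with size-dependent kernels. arXiv:2511.08870.
\item Jagannath, A. and Sen, S. (2017). On the unbalanced cut problem and the generalized Sherrington--Kirkpatrick model. arXiv:1707.09042.
\item Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2017). Statistical significance for hierarchical clustering. \emph{Biometrics} 73.
\item Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. \emph{J. Amer. Statist. Assoc.} 103.
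\item \L uksza, M., L\"assig, M. and Berg, J. (2010). Significance analysis and statistical mechanics: an application to clustering. arXiv:1009.2470.
\item Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. \emph{Conference on Learning Theory}.
\item Panchenko, D. (2005). Free energy in the generalized Sherrington--Kirkpatrick mean field model. \emph{Rev. Math. Phys.} 17.
\item Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-U-statistics, martingales and nonstandard asymptotics. \emph{J. Multivariate Anal.} 100.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54.
\item Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23.
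\item Talagrand, M. (2006). The Parisi formula. \emph{Ann. of Math.} 163.
\item Valk, M. and Cybis, G. (2018). U-statistical inference for hierarchical clustering. arXiv:1805.12179.
\end{list}

\end{document}
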